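# Exact Robustness Analysis of MAP Inference in Multiply Connected Selective Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Maximum-A-Posteriori (MAP) prediction is robust if it is the unique maximizer for every admissible choice of the model parameters. For selective Sum-Product Networks (SPNs), Villanueva Llerena and Mauá computed the relevant worst-case probability ratio in linear time when the network is a tree, and left the multiply connected case open. We solve the problem exactly, in linear time, for every selective SPN. The weights of different sum nodes may even be tied or jointly constrained, provided that no calculation tree contains two such nodes. Without this proviso, the problem is coNP-complete for trees with weights tied in pairs, and NP-hard to approximate within an exponential factor. We also give exact and approximate algorithms for perturbations that share one global budget. Finally, a one-pass algorithm decides whether a prediction is optimal for at least one choice of the parameters.

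**Keywords:** Sensitivity analysis, credal sets, sum-product networks, MAP inference, computational complexity.

## 1. Introduction

Sum-Product Networks (SPNs) encode distributions as acyclic circuits of weighted sums and products [17]. Much of their compactness comes from reusing a sub-network under several parents. MAP inference is intractable for general SPNs [5], but takes a single pass in *selective* SPNs, where the children of each sum node have disjoint supports [16].

Since weights are estimated from data, one would like to know whether a MAP prediction survives their perturbation. Chan and Darwiche [3] studied changes to one parameter of a Bayesian network. De Bock, de Campos and Antonucci [7] allowed all factors of a graphical model to vary independently. They reduced the question to a MAP problem by maximizing a probability ratio factor by factor. For SPNs, simultaneous perturbations are described by the *credal SPNs* of Mauá et al. [14].

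The closest work is that of Villanueva Llerena and Mauá [18]. Their Theorem 2 computes the largest ratio between the probability of any configuration and that of the prediction. It assumes that the network is a tree and that each sum node has its own, independently chosen, weight vector. They ask for the complexity of the problem in multiply connected networks. Mattei et al. [13] later treated credal sentential decision diagrams, which can be viewed as selective credal SPNs. Their polynomial-time algorithm is exact for singly connected circuits. For multiply connected ones it gives an outer bound, with brute force as the exact alternative. To our knowledge, no exact polynomial-time algorithm has been given for the general case.

We remove the restriction to trees and substantially relax the independence assumption.

- **Arbitrary networks (Theorem 1).** The worst-case ratio is computable in linear time in every selective credal SPN. This remains true under arbitrary joint constraints on sum nodes that never occur in the same calculation tree.
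- **Global budgets (Theorem 2).** An additive budget shared by all nodes can be handled exactly in pseudo-polynomial time, and up to a factor $1+\delta$ in the budget in fully polynomial time. The exact problem is coNP-hard for budgets written in binary.
- **A limit to tying (Theorem 3).** If tied nodes may occur in the same calculation tree, ties in pairs already make the problem coNP-complete and exponentially inapproximable.
- **The best case (Theorem 4).** With independently chosen weights, one linear program per sum node decides whether the prediction is optimal, with a prescribed margin, for some choice of weights.

Theorem 1 builds on the factorwise maximization of [7]. That argument does not directly give an algorithm for SPNs, because the ratio involves nodes that the competing configuration never visits. We charge for all such nodes in advance and refund the charge on those that are visited. For the most common perturbation models, the resulting rule is the multiplicative form of the classical worst-case scenario for regret with interval data [10, 11]. For general credal sets that rule is incorrect (Section 6). Theorem 2 borrows budgeted uncertainty from [2], circuit smoothing from knowledge compilation [6], and cost rounding from constrained shortest paths [9].

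Section 2 fixes notation, and Sections 3 and 4 present selective and credal SPNs. Section 5 contains the algorithms and proofs. Section 6 gives two examples, and Section 7 concludes.

## 2. Notation

All random variables take finitely many values. They are split into query variables $\mathbf X$, with at least two joint values, and evidence variables $\mathbf E$, with a fixed observed value $\mathbf e$. The indicator of $X=v$ is $\lambda_{X=v}$. For a binary variable we write
$$\mathrm{Ber}(X;\theta)=\theta\lambda_{X=1}+(1-\theta)\lambda_{X=0}.$$
Empty products equal one and empty maxima equal zero. An *operation* is an arithmetic operation or a comparison.

## 3. Selective Sum-Product Networks

An SPN $\mathtt S$ is an acyclic directed graph with root $r$, indicators at the leaves, and sums and products at the other nodes. We write $ch(i)$ for the children of $i$, and $|\mathtt S|$ for the number of nodes and arcs. Each *sum arc* $a=(i\to j)$, that is, each arc leaving a sum node, has a weight $w_a=w_{ij}\ge0$. The vector $\mathbf w_i$ of weights at a sum node adds up to one. Evaluating the circuit gives $\mathtt S_{\mathbf w}(\mathbf x,\mathbf e)$.

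The scope of a node is the set of variables with an indicator below it. We assume throughout:

- **Completeness:** all children of a sum node have the same scope.
- **Decomposition:** the scopes of the children of a product node are pairwise disjoint.
- **Selectivity:** when all weights are positive, no realization makes two children of a sum node nonzero.

A *calculation tree at $i$*, or simply a *tree at $i$*, is defined recursively. At a leaf, it is the leaf. At a product node, it consists of the node and one tree at each child. At a sum node, it consists of the node, one outgoing arc, and a tree at the chosen child. We write $T_j$ for the subtree of $T$ at a node $j\in T$. For any labels $\mathbf c$ on the sum arcs, $\mathbf c(T)$ is the product of the labels in $T$.

By decomposition and completeness, a tree at $i$ repeats no node and has exactly one indicator for each variable in the scope of $i$. It therefore spells out a realization. By the recursive definition, every directed path from $i$ extends to a tree at $i$, and replacing $T_j$ by any tree at $j$ gives another tree.

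Expanding the circuit expresses $\mathtt S_{\mathbf w}(\mathbf x,\mathbf e)$ as the sum of $\mathbf w(T)$ over the trees at $r$ that spell $(\mathbf x,\mathbf e)$. By selectivity there is at most one such tree. If it exists, we call $\mathbf x$ *feasible* and denote the tree by $T(\mathbf x)$. Then
$$\mathtt S_{\mathbf w}(\mathbf x,\mathbf e)=\mathbf w(T(\mathbf x)).\tag{1}$$
Infeasible configurations have value zero for all $\mathbf w$.

We absorb the evidence by linear-time pruning. Delete the leaves that contradict $\mathbf e$. Going upward, delete product nodes that have lost a child and sum nodes that have lost all children. Finally, delete nodes unreachable from $r$. From now on, nodes, arcs and trees refer to the pruned network, although deleted weights remain coordinates of $\mathbf w$. The map $\mathbf x\mapsto T(\mathbf x)$ is then a bijection from the feasible configurations to the trees at $r$.

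### 3.1. Maximum-A-Posteriori Inference

A MAP configuration maximizes $\mathtt S_{\mathbf w}(\mathbf x,\mathbf e)$. Fix a feasible $\mathbf x^*$ and let $T^*=T(\mathbf x^*)$. At a sum node of $T^*$, the letter $k$ always denotes the child chosen by $T^*$.

Given nonnegative arc labels $\mathbf c$, not necessarily normalized, the Max-Product recursion is
$$M^i=\begin{cases}1&\text{if $i$ is a leaf,}\\ \prod_{j\in ch(i)}M^j&\text{if $i$ is a product,}\\ \max_{j\in ch(i)}c_{ij}M^j&\text{if $i$ is a sum.}\end{cases}\tag{2}$$
To exclude $T^*$, we also compute the usual second-best message at the nodes of $T^*$:
$$D^i=\begin{cases}0&\text{if $i$ is a leaf,}\\ \max_{j\in ch(i)}D^j\prod_{l\in ch(i)\setminus\{j\}}M^l&\text{if $i$ is a product,}\\ \max\{c_{ik}D^k,\ \max_{j\in ch(i)\setminus\{k\}}c_{ij}M^j\}&\text{if $i$ is a sum.}\end{cases}\tag{3}$$

**Lemma 1.** *$M^i$ is the maximum of $\mathbf c(T)$ over the trees at $i$, and $D^i$ is the maximum over those different from $T^*_i$. All messages can be computed with $O(|\mathtt S|)$ products and maxima.*

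**Proof** Use induction from the leaves. Equation (2) follows the definition of a tree. A tree at a product node differs from $T^*_i$ exactly when, for some child $j$, its subtree differs from $T^*_j$. A tree at a sum node differs from $T^*_i$ exactly when it chooses some $j\ne k$, or chooses $k$ and differs below $k$. This gives (3). Prefix and suffix products yield all the leave-one-out products at a node in time linear in its number of children. ■

The proof remains valid in any commutative semiring with idempotent addition in the role of the maximum. We use this in Section 5.1.

## 4. Credal Sum-Product Networks

A credal SPN (CSPN) is a family $\{\mathtt S_{\mathbf w}:\mathbf w\in\mathscr C\}$ of SPNs on one graph [14]. It is *separately specified* if $\mathscr C$ is a Cartesian product with one factor per sum node. This is the setting of [18], where the factors are polytopes.

For convex $\mathscr C$, our definition of selectivity is no stronger than requiring every member to be selective. Indeed, once arcs of identically zero weight are removed, some member has all weights positive.

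We consider a more general form. The sum nodes are partitioned into *blocks*, and
$$\mathscr C=\prod_b\mathscr C_b,$$
where $\mathscr C_b$ is any nonempty compact set of joint values $\mathbf w_b$ for the weights of the nodes in block $b$. Weight tying is the case in which all nodes of a block must use the same vector.

The blocks are **exclusive** if no tree at $r$ contains two nodes of the same block. Singleton blocks are exclusive in every network, however much of the graph is shared. So is any block whose nodes have a variable in common and are not descendants of one another, since two such nodes in one tree would have disjoint scopes. Exclusive blocks also arise in the compilation of credal Bayesian networks by Wijk, Wang and Kwiatkowska [20]. There, each tree contains exactly one of the sum nodes that split on a given variable.

### 4.1. Credal SPNs for Robustness Analysis

Two standard separate specifications are $\varepsilon$-contamination of nominal weights $\mathbf u$, and the Imprecise Dirichlet Model (IDM) [19] with arc counts $N_{ij}$ and strength $s$:
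$$w_{ij}=(1-\varepsilon)u_{ij}+\varepsilon v_{ij},\qquad\qquad w_{ij}=\frac{N_{ij}+s\,v_{ij}}{\sum_lN_{il}+s}.\tag{4}$$
In both, each $\mathbf v_i$ ranges over all probability vectors.

These models let all nodes move to their extremes at once. To limit the total perturbation, give each block a cost function $\varphi_b:\mathscr C_b\to[0,\infty)$ that has closed sublevel sets and vanishes at a nominal point $\mathbf u_b$. For a budget $B\geq0$, let
$$\mathscr C(B)=\Big\{\mathbf w\in\mathscr C:\ \sum_b\varphi_b(\mathbf w_b)\le B\Big\}.\tag{5}$$
This set is generally not a Cartesian product.

If every change has cost one, (5) says that at most $B$ blocks are perturbed. Likelihood regions are another instance. By (1), the log-likelihood of complete data is $\sum_aN_a\log w_a$. If $\mathbf u$ maximizes it, the loss in log-likelihood is the sum of the costs $\varphi_i(\mathbf w_i)=\sum_{j:N_{ij}>0}N_{ij}\log(u_{ij}/w_{ij})$.

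## 5. Robustness of MAP Inferences in SPNs

Define
$$\mu(\mathbf w)=\max_{\mathbf x\ne\mathbf x^*}\frac{\mathtt S_{\mathbf w}(\mathbf x,\mathbf e)}{\mathtt S_{\mathbf w}(\mathbf x^*,\mathbf e)},\qquad R=\max_{\mathbf w\in\mathscr C}\mu(\mathbf w).$$
Following [18], we call $\mathbf x^*$ *robust* if $R<1$. Theorem 2 of [18] computes $\max\{1,R\}$ for separately specified tree-shaped networks. We compute $R$ itself, which also distinguishes robustness from a tie.

We assume from now on that every sum arc of $T^*$ has positive weight throughout $\mathscr C$. This can be checked with one local minimization per arc. If it fails, some member gives $\mathbf x^*$ probability zero, so $\mathbf x^*$ is not robust.

Suppose that the blocks are exclusive. For a tree $T$ at $r$, let $\sigma_b(T)$ be the unique arc of $T$ that leaves a node of block $b$. If $T$ misses the block, let $\sigma_b(T)=\bot$, with the convention $w_\bot=1$. For each arc $a$ leaving a node of $b$, and for $a=\bot$, solve the *local optimization*
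$$g_b(a)=\max_{\mathbf w_b\in\mathscr C_b}\frac{w_a}{w_{\sigma_b(T^*)}}.\tag{6}$$
Note that $1\le g_b(\bot)<\infty$. The algorithm sets
$$G=\prod_bg_b(\bot),\qquad c_a=\frac{g_b(a)}{g_b(\bot)}\quad\text{for each arc $a$ leaving a node of $b$},\tag{7}$$
runs (2) and (3) with these labels, and returns $G\,D^r$.

**Theorem 1.** *Consider a selective CSPN with exclusive blocks on an arbitrary acyclic graph. For every feasible $\mathbf x$,*
$$\max_{\mathbf w\in\mathscr C}\frac{\mathtt S_{\mathbf w}(\mathbf x,\mathbf e)}{\mathtt S_{\mathbf w}(\mathbf x^*,\mathbf e)}=G\,\mathbf c(T(\mathbf x)).\tag{8}$$
*Consequently $R=G\,D^r$, and $R$ is computed with at most $|\mathtt S|$ local optimizations and $O(|\mathtt S|)$ further operations. In particular, this holds for every separately specified selective CSPN. For $\varepsilon$-contamination and the IDM, the total time is $O(|\mathtt S|)$.*

**Proof** Let $T=T(\mathbf x)$. By (1) and exclusivity,
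$$\frac{\mathtt S_{\mathbf w}(\mathbf x,\mathbf e)}{\mathtt S_{\mathbf w}(\mathbf x^*,\mathbf e)}=\prod_b\frac{w_{\sigma_b(T)}}{w_{\sigma_b(T^*)}}.\tag{9}$$
The factor of block $b$ is nonnegative and depends only on $\mathbf w_b$. Since $\mathscr C$ is a Cartesian product, the maximum of (9) is
$$\prod_bg_b(\sigma_b(T))=\prod_bg_b(\bot)\prod_{b:\,\sigma_b(T)\ne\bot}\frac{g_b(\sigma_b(T))}{g_b(\bot)}=G\,\mathbf c(T).$$
The last equality holds because each sum arc of $T$ is $\sigma_b(T)$ for exactly one $b$. This proves (8).

Feasible configurations other than $\mathbf x^*$ correspond to trees other than $T^*$, and infeasible ones contribute zero. Maximizing (8) and applying Lemma 1 gives $R=G\,D^r$.

There is one optimization (6) per sum arc and one per block. Computing (7), (2) and (3) takes $O(|\mathtt S|)$ operations.

Finally, consider the models (4), and let $\underline w_a$ and $\overline w_a$ be the least and greatest values of $w_a$. Taking $v_{ij}=1$ maximizes $w_{ij}$ and simultaneously minimizes every other weight at $i$. At a sum node $i\in T^*$ we therefore have $g_i(\bot)=1/\underline w_{ik}$, $g_i(i\to k)=1$, and $g_i(i\to j)=\overline w_{ij}/\underline w_{ik}$ for $j\neq k$. At other sum nodes, $g_i(\bot)=1$ and $g_i(i\to j)=\overline w_{ij}$. Hence
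$$c_a=\begin{cases}\underline w_a&\text{if }a\in T^*,\\ \overline w_a&\text{otherwise,}\end{cases}\tag{10}$$
and $G$ and all labels are available in linear time. ■

Applying (8) to $\mathbf x^*$ gives $G\,\mathbf c(T^*)=1$. Thus $\mathbf x^*$ is robust exactly when it is the unique MAP configuration of one unnormalized network on the original graph. When $R>0$, backtracking gives a worst competitor $\mathbf x$. The maximizers in (6) for $a=\sigma_b(T(\mathbf x))$ then give weights that attain $R$.

If the sets $\mathscr C_b$ are rational polytopes, each problem (6) reduces to a linear program [4]. Every nonzero message is a product of at most $|\mathtt S|$ labels, so the algorithm is also polynomial in the bit model.

### 5.1. Perturbations under a Global Budget

Let $R(B)=\max_{\mathbf w\in\mathscr C(B)}\mu(\mathbf w)$. Suppose first that the costs and $B$ are integers.

We replace numbers by *tables*, which are nonnegative nondecreasing sequences $F(0),\dots,F(B)$. Maxima are taken entrywise, and the product is
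$$(F\otimes F')(q)=\max_{0\le p\le q}F(p)\,F'(q-p).$$
Tables form a commutative semiring with idempotent addition. The constant tables $0$ and $1$ are its zero and unit. The local quantities become the tables
$$g_b(a)(q)=\max\Big\{\frac{w_a}{w_{\sigma_b(T^*)}}:\ \mathbf w_b\in\mathscr C_b,\ \varphi_b(\mathbf w_b)\le q\Big\},$$
and computing one entry counts as one local optimization.

Tables cannot in general be divided, so (7) is unavailable. Instead, we charge for a missed block on the arc where it ceases to be reachable. Let $\mathscr B(i)$ be the set of blocks that meet $T^*$ and have a node reachable from $i$, counting $i$ itself. For an arc $i\to j$ with $i$ in block $b$, set
$$c_{ij}=g_b(i\to j)\otimes\bigotimes_{b'\in\mathscr B(i)\setminus(\mathscr B(j)\cup\{b\})}g_{b'}(\bot).\tag{11}$$
The algorithm runs (2) and (3) on tables and returns $D^r(B)$.

**Theorem 2.** *Consider a selective CSPN with exclusive blocks, and let $t$, with $1\le t\le|\mathtt S|$, bound the number of sum nodes in a tree.*

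*(a) For integer costs and integer $B$, we have $R(B)=D^r(B)$. The computation uses $O((B+1)|\mathtt S|)$ local optimizations and $O(t(B+1)^2|\mathtt S|)$ further operations.*

*(b) For arbitrary costs, $B>0$ and $\delta\in(0,1]$, one can compute a number $R'$ with*
$$R(B)\le R'\le R((1+\delta)B),$$
*using $O(t|\mathtt S|/\delta)$ local optimizations and $O(t^3|\mathtt S|/\delta^2)$ further operations.*

*(c) For integer costs and budgets written in binary, deciding $R(B)<1$ is coNP-hard, even for tree-shaped networks with singleton blocks.*

**Proof** (a) Exclusivity has two consequences. If $i$ is a sum node in block $b$ and $j\in ch(i)$, then $b\notin\mathscr B(j)$. If $i$ is a product node, then $\mathscr B(i)$ is the disjoint union of the sets $\mathscr B(j)$ for $j\in ch(i)$. Indeed, if either statement failed, extending the relevant paths would give a tree at $i$ with two nodes of one block. Substituting it into a tree at $r$ through $i$ would contradict exclusivity.

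Write $b(a)$ for the block that a sum arc $a$ leaves. We claim that every tree $T$ at $i$ satisfies
$$\mathbf c(T)=\bigotimes_{\text{sum arcs }a\in T}g_{b(a)}(a)\ \otimes\bigotimes_{b\in\mathscr B(i):\ T\text{ misses }b}g_b(\bot).\tag{12}$$
At a leaf, both sides are the unit. At a product node, a block in $\mathscr B(j)$ is missed by $T$ exactly when it is missed by $T_j$. So (12) is the product of the identities for the children.

Now let $i$ be a sum node in block $b$, at which $T$ chooses $j$. The blocks of $\mathscr B(i)$ missed by $T$ fall into two disjoint groups: those of $\mathscr B(j)$ missed by $T_j$, and all those of $\mathscr B(i)\setminus(\mathscr B(j)\cup\{b\})$. The induction hypothesis supplies the first group and (11) supplies the second. This proves (12).

The set $\mathscr B(r)$ consists of all blocks that meet $T^*$, and $g_b(\bot)$ is the unit for every other block. At the root, (12) therefore reads
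$$\mathbf c(T)=\bigotimes_bg_b(\sigma_b(T)).$$
Entry $B$ of this table maximizes (9) over all divisions of $B$ into integer allowances for the blocks, and over all weights that respect those allowances. Since costs are integers, this is the maximum over $\mathscr C(B)$. Lemma 1 gives $R(B)=D^r(B)$.

Each $\mathscr B(i)$ has at most $t$ elements, and all these sets are found bottom-up in $O(t|\mathtt S|)$ time. The labels and messages require $O(t|\mathtt S|)$ table operations, each of cost $O((B+1)^2)$.

(b) Put
$$\eta=\frac{\delta B}{2t},\qquad\varphi'_b=\lceil\varphi_b/\eta\rceil,\qquad B'=\lfloor B/\eta\rfloor+2t=O(t/\delta).$$
For integer $q$, the constraint $\varphi'_b\le q$ is just $\varphi_b\le q\eta$. Let $R'$ be the value computed by (a) for the costs $\varphi'_b$ and the budget $B'$. The stated running time follows from (a).

Weights of rounded cost at most $B'$ have true cost at most $\eta B'\le(1+\delta)B$. This gives the upper bound on $R'$.

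Conversely, take $\mathbf w\in\mathscr C(B)$ and a tree $T\ne T^*$. Reset to $\mathbf u_b$ every block that meets neither $T$ nor $T^*$. The ratio (9) is unchanged, and at most $2t$ blocks now have nonzero cost. The total rounded cost is an integer no larger than $B/\eta+2t$, and hence at most $B'$. This gives the lower bound.

(c) We reduce from Subset Sum [8]. Let $z_1,\dots,z_n$ be positive integers with target $B\geq1$, and put $L=1+(\sum_iz_i)^2$. With no evidence, consider
$$\mathtt S=\alpha\,\lambda_{Z=0}\prod_i\lambda_{X_i=0}+(1-\alpha)\,\lambda_{Z=1}\prod_i\mathrm{Ber}(X_i;\theta_i).$$
The root weights are fixed by $\alpha/(1-\alpha)=2^{-n}(1+B/L)$. Let $\theta_i$ range over $[\frac12,\frac12(1+z_i/L)]$, with cost zero at $\frac12$ and cost $z_i$ elsewhere. For the all-zero configuration $\mathbf x^*$,
$$R(B)=\frac{1}{1+B/L}\ \max\Big\{\prod_{i\in I}(1+z_i/L):\ \sum_{i\in I}z_i\le B\Big\}.$$
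If $z=\sum_{i\in I}z_i$, then $z^2<L$, and so
$$1+\frac zL\le\prod_{i\in I}\Big(1+\frac{z_i}L\Big)\le e^{z/L}\le1+\frac zL+\frac{z^2}{L^2}<1+\frac{z+1}L.$$
Thus $R(B)\ge1$ exactly when some subset sums to $B$. ■

By (a), the least number of sum nodes whose perturbation can upset a prediction is computable in polynomial time. In (b), the outcome $R'<1$ certifies robustness at budget $B$, and the outcome $R'\ge1$ certifies its failure at budget $(1+\delta)B$.

### 5.2. Weights Tied within a Calculation Tree

Theorem 1 allows blocks of any size, as long as each tree meets each block at most once. Allowing a tree to meet blocks twice makes the problem intractable.

We use two standard facts about the size $\mathrm{mc}(H)$ of a maximum cut of a graph $H$. Deciding $\mathrm{mc}(H)\ge K$ is NP-complete [8]. For some constant $\gamma>0$, approximating $\mathrm{mc}(H)$ within a factor $1+\gamma$ is NP-hard [1, 15].

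**Theorem 3.** *Fix a rational $\varepsilon\in(0,1)$. Consider tree-shaped selective CSPNs of height five over binary variables. Suppose that each block is either one node with fixed weights, or two tied nodes whose common weight vector ranges over the $\varepsilon$-contamination of $(\frac12,\frac12)$. For this class, deciding robustness is coNP-complete. Moreover, there is $\kappa>0$, depending only on $\varepsilon$, such that approximating $R$ within a factor $2^{\kappa|\mathtt S|}$ is NP-hard.*

**Proof** For fixed feasible $\mathbf x$, a tied block with weights $(\theta,1-\theta)$ contributes a factor $\theta^p(1-\theta)^q$ to the ratio, where $p$ and $q$ are integers. If both are positive then $p=q=1$, since the block has two nodes. Otherwise the factor is monotone or convex. In all cases it has a maximizer in $\{\frac{1-\varepsilon}2,\frac12,\frac{1+\varepsilon}2\}$. Non-robustness therefore has a certificate $(\mathbf x,\mathbf w)$ of polynomial size.

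For hardness, let $H$ have $n$ vertices, none isolated, and $m$ edges, and let $1\le K\le m$. The query variables are $Z$ and one $X_v$ per vertex. For each edge $f$ and each endpoint $v$ of $f$, introduce an evidence variable $E_{vf}$. It is observed as $1$ at one endpoint of $f$ and as $0$ at the other. Give each edge a parameter $\theta_f\in[\frac{1-\varepsilon}2,\frac{1+\varepsilon}2]$, and define
$$Q_v=\tfrac12\lambda_{X_v=0}\prod_{f\ni v}\mathrm{Ber}(E_{vf};\tfrac12)+\tfrac12\lambda_{X_v=1}\prod_{f\ni v}\mathrm{Ber}(E_{vf};\theta_f),$$
$$\mathtt S=\alpha\,\lambda_{Z=0}\prod_v\Big(\lambda_{X_v=0}\prod_{f\ni v}\mathrm{Ber}(E_{vf};\tfrac12)\Big)+(1-\alpha)\,\lambda_{Z=1}\prod_vQ_v,$$
where $\alpha/(1-\alpha)=2^{-n}(1+\varepsilon)^K$. With a separate node for every occurrence, this is a selective tree-shaped network of height five and size $O(m)$. Each $\theta_f$ occurs at exactly two nodes.

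Let $\mathbf x^*$ be all zeros, so that $\mathtt S(\mathbf x^*,\mathbf e)=\alpha4^{-m}$. Every feasible competitor has $Z=1$ and is described by the set $U=\{v:X_v=1\}$. Its ratio is $(1+\varepsilon)^{-K}\prod_f\rho_f$, where
$$\rho_f=\begin{cases}1&\text{if $f$ has no endpoint in $U$,}\\ 2\theta_f\ \text{ or }\ 2(1-\theta_f)&\text{if $f$ has one endpoint in $U$,}\\ 4\theta_f(1-\theta_f)&\text{if $f$ has both endpoints in $U$.}\end{cases}$$
The respective maxima are $1$, $1+\varepsilon$ and $1$. Therefore
$$R=(1+\varepsilon)^{\mathrm{mc}(H)-K},$$
and $\mathbf x^*$ is robust exactly when $\mathrm{mc}(H)<K$.

An estimate of $R$ within a factor $2^{\kappa|\mathtt S|}$ determines $\mathrm{mc}(H)$ up to an additive error of $\kappa|\mathtt S|/\log_2(1+\varepsilon)$. Since $|\mathtt S|=O(m)$ and $\mathrm{mc}(H)\ge m/2$, a small enough $\kappa$ gives a $(1+\gamma)$-approximation of $\mathrm{mc}(H)$. ■

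### 5.3. The Most Favorable Perturbation

Theorem 1 gives the upper end of the range of $\mu$. We now consider the lower end for separately specified CSPNs. Given $\tau\in(0,1]$, we ask whether $\mu(\mathbf w)\le\tau$ for some $\mathbf w\in\mathscr C$. For $\tau=1$, this asks whether $\mathbf x^*$ is a MAP configuration of some member, that is, whether it is E-admissible [12] for the family $\{\mathtt S_{\mathbf w}\}$. A single choice of weights must now work against all competitors, so the argument of Theorem 1 does not apply.

Write $M^i_{\mathbf w}$ and $D^i_{\mathbf w}$ for the messages (2) and (3) with labels $\mathbf w$. For $i\in T^*$, let $P^i_{\mathbf w}=\mathbf w(T^*_i)$. These quantities depend only on the weights at or below $i$. For each sum node $i\in T^*$, consider the condition
$$w_{ij}M^j_{\mathbf w}\le\tau\,w_{ik}P^k_{\mathbf w}\qquad\text{for all }j\in ch(i)\setminus\{k\}.\tag{13}$$

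The algorithm visits children before parents. It fixes weights $\hat{\mathbf w}$ as follows, computing $M_{\hat{\mathbf w}}$ and $P_{\hat{\mathbf w}}$ along the way.

- At a sum node $i\notin T^*$, choose $\hat{\mathbf w}_i\in\mathscr C_i$ to minimize $\max_jw_{ij}M^j_{\hat{\mathbf w}}$.
- At a sum node $i\in T^*$, choose $\hat{\mathbf w}_i\in\mathscr C_i$ to maximize $w_{ik}$ subject to (13), with the weights below $i$ already fixed. Reject if there is no such vector.

The algorithm accepts if it never rejects.

**Theorem 4.** *Consider a separately specified selective CSPN on an arbitrary acyclic graph, whose local sets are polytopes, and let $\tau\in(0,1]$. The algorithm accepts if and only if $\min_{\mathbf w\in\mathscr C}\mu(\mathbf w)\le\tau$, and in that case $\mu(\hat{\mathbf w})\le\tau$. It solves at most one linear program per sum node and uses $O(|\mathtt S|)$ further operations.*

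**Proof** Both local problems are linear programs, which gives the complexity bound.

Let $i\in T^*$, and suppose that $\mathbf w$ satisfies (13) at every sum node of $T^*_i$. We first show that
$$D^i_{\mathbf w}\le\tau P^i_{\mathbf w}\qquad\text{and}\qquad M^i_{\mathbf w}=P^i_{\mathbf w}.\tag{14}$$
The inequality implies the equality, since $M^i_{\mathbf w}=\max\{P^i_{\mathbf w},D^i_{\mathbf w}\}$ and $\tau\le1$. The inequality follows from (3) by induction. It is trivial at a leaf. At a product node, every term is at most $\tau\prod_jP^j_{\mathbf w}$. At a sum node, the term for $k$ is bounded by the induction hypothesis and the other terms by (13).

Taking $i=r$ shows that $\mu(\mathbf w)\le\tau$ if (13) holds at every sum node of $T^*$. The converse also holds. Replacing $T^*_i$ by the arc $i\to j$ followed by a heaviest tree at $j$ gives a competitor with ratio $w_{ij}M^j_{\mathbf w}/(w_{ik}P^k_{\mathbf w})$. In particular, acceptance implies $\mu(\hat{\mathbf w})\le\tau$.

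It remains to show that the greedy choices preserve the existence of a solution. Suppose that $\mu(\mathbf w)\le\tau$ and that $\mathbf w\in\mathscr C$ agrees with $\hat{\mathbf w}$ at all sum nodes processed before a sum node $i$. We show that the algorithm does not reject at $i$, and that replacing $\mathbf w_i$ by $\hat{\mathbf w}_i$ gives weights $\mathbf w'\in\mathscr C$ with $\mu(\mathbf w')\le\tau$. The theorem then follows by induction along the processing order.

If $i\notin T^*$, the choice of $\hat{\mathbf w}_i$ gives $M^i_{\mathbf w'}\le M^i_{\mathbf w}$. Since (2) is monotone, no message $M$ increases. The weights at the nodes of $T^*$ are unchanged, so all conditions (13) still hold.

If $i\in T^*$, then $\mathbf w_i$ is feasible for the linear program at $i$. Hence the algorithm does not reject, and $\hat w_{ik}\ge w_{ik}$. The weights $\mathbf w'$ satisfy (13) at $i$ by construction, and at the lower sum nodes of $T^*_i$ because nothing below $i$ has changed. So (14) holds at $i$ for $\mathbf w'$.

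Let $T\ne T^*$ be a tree at $r$. If $i\in T$, let $T'$ be obtained from $T$ by replacing $T_i$ with $T^*_i$. There are three cases.

1. If $i\notin T$, then $\mathbf w'(T)=\mathbf w(T)\le\tau\,\mathbf w(T^*)\le\tau\,\mathbf w'(T^*)$.
2. If $i\in T$ and $T'=T^*$, then $T_i\ne T^*_i$. By (14), $\mathbf w'(T)/\mathbf w'(T^*)=\mathbf w'(T_i)/P^i_{\mathbf w'}\le\tau$.
3. If $i\in T$ and $T'\ne T^*$, then $\mathbf w'(T)\le\mathbf w'(T')$ by (14). Both $T'$ and $T^*$ use the arc $i\to k$, whose weight cancels from their ratio. Hence $\mathbf w'(T')/\mathbf w'(T^*)=\mathbf w(T')/\mathbf w(T^*)\le\tau$.

Thus $\mu(\mathbf w')\le\tau$. ■

In sensitivity analysis, $\mathbf x^*$ is a MAP configuration of a nominal network in the family, so $\min\mu\le1$. Bisection on $\tau$ then finds $\min\mu$ to within $2^{-p}$ in $p$ passes. Together with Theorem 1, this gives both ends of the range of $\mu$.

## 6. Examples

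### 6.1. A Shared Sub-Network

Let $Q=\prod_{i=1}^n\mathrm{Ber}(X_i;\theta_i)$ with $\theta_i\in[0.6,0.8]$, and let
$$\mathtt S=\tfrac34\lambda_{Z=0}\,Q+\tfrac14\lambda_{Z=1}\,Q,$$
where both branches point to one copy of $Q$. Let $\mathbf x^*$ have $Z=0$ and all $X_i=1$.

By (10), the arcs of each Bernoulli node receive the labels $0.6$ and $0.4$. Theorem 1 gives $R=\max\{\frac13,\frac23\}=\frac23$, so the prediction is robust for every $n\geq1$.

Applied to this graph, the tree recursion of [18] maximizes $Q$ in one branch and minimizes it in the other. It returns $\max\{1,\frac13(\frac43)^n\}$. This exceeds one for $n\ge4$, and the error grows exponentially with $n$.

### 6.2. A General Local Credal Set

Take one sum node over the three indicators of a ternary variable. Let its weights range over the segment from $(0.4,0.3,0.3)$ to $(0.55,0.45,0)$, and let $\mathbf x^*$ be the first value.

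The interval rule (10) would compare $\overline w_2=0.45$ with $\underline w_1=0.4$ and declare the prediction non-robust. These two bounds cannot be attained together. The labels (7) give the correct value $R=\max\{\frac34,\frac9{11}\}=\frac9{11}<1$.

## 7. Conclusion

Robustness of MAP inference in a selective credal SPN is no harder on a multiply connected graph than on a tree. After local optimizations, it reduces to a second-best MAP query on the same graph. This answers the question left open in [18]. Intractability comes instead from coupling the weights: exclusive blocks are harmless, an additive budget admits an approximation scheme, and ties inside a calculation tree are hard even in pairs.

Our results are theoretical, and we have not evaluated them on learned networks. We also leave open the complexity of the best-case problem for thresholds $\tau>1$ and for exclusive blocks with several nodes.
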